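\documentclass[times,review,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bDe}{\boldsymbol{\Delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Spectrally Tuned Fuzzy Bisection: A Unique Optimum for Small, Separated Leading Eigenvalues, and Community Recovery down to the Kesten--Stigum Threshold}
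\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel fuzzy clustering escapes from the uniform solution when the leading eigenvalue of a normalised Gram matrix is large enough. This criterion does not say where the algorithm goes next, or whether its output is informative. We answer both questions for two clusters of equal size and the power fuzzifier. Suppose that the two leading eigenvalues $\lambda_1,\lambda_2$ are small, that their ratio is bounded away from one, and that no object is unusually close to the centre of mass. For the fuzzifier $m=1/(1-\lambda_1-\lambda_2)$, the objective then has exactly three stationary points: the uniform solution and the two labellings of one global minimiser. We next consider the sparse stochastic block model with two symmetric assortative communities and any mean degree above one, using an explicit dissimilarity and a fuzzifier with a sufficiently small tuning margin. With high probability, collapse is total at and below the Kesten--Stigum threshold, where no method can find the communities. Above it, the unique optimum is correlated with them, and alternating minimisation reaches it from almost every start. If an adversary edits $t$ edges, up to a small constant fraction of all edges, every local minimiser stays within squared distance $O(t)$ of that optimum.
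\end{abstract}

\begin{keyword}
Fuzzy clustering \sep relational data \sep fuzzifier selection \sep global optimisation \sep stochastic block model
\end{keyword}

\end{frontmatter}

\section{Introduction}

Fuzzy clustering describes each of $n$ objects by its degrees of membership in several groups. When the objects are known only through pairwise relations, as the vertices of a network are, the memberships are found by minimising a relational objective. Relational Fuzzy $c$-Means \cite{hdb}, its non-Euclidean extension \cite{nerf} and FANNY \cite{kr} all work in this way. Their objective is not convex, and already for Fuzzy $c$-Means (FCM) \cite{bezdek} a stationary point can be arbitrarily worse than the optimum \cite{bbb}.

One stationary point is always present, namely the uniform solution, in which all memberships are equal. Yu et al.\ \cite{yu} showed that FCM is repelled from it when the fuzzifier satisfies $m<1/(1-2\lambda_{\max})$, where $\lambda_{\max}<1/2$ is the leading eigenvalue of a normalised scatter matrix. Costa and Thompson \cite{ct} extended this analysis to general dissimilarities and fuzzifier functions. They used it to select bandwidths for Kernel Fuzzy Relational Clustering (KFRC), and found experimentally that the eigengap is the best of their criteria for two clusters. As they point out, their results are local. It remains to be seen whether the spectrum controls the rest of the objective, and whether avoiding collapse amounts to finding real clusters.

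In this paper, we settle these questions for two clusters of equal size when the leading eigenvalue is small. This is the regime of high-dimensional data, narrow kernels and sparse networks, in which customary values of $m$ make the uniform solution stable.

Our first contribution is a count of all stationary points (Theorem~\ref{thm:count}), which assumes no statistical model. Let $m$ be close to one, and let the normalised spectrum and the distances to the centre of mass satisfy fixed bounds. Away from the critical values of $m$, there are exactly one, exactly three, or at least five stationary points, according as the uniform solution has no, one, or several unstable directions. In the middle case the optimum is unique up to relabelling, and this yields a rule for choosing $m$. The scheme of the proof, an eigenvalue comparison followed by a degree count, is the one that Ambrosetti and Mancini \cite{am} used for semilinear elliptic equations. The fuzzy objective has their structure only approximately, so the work lies in showing that the curvature at every stationary point dominates the error, uniformly in the data and in $n$.

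Our second contribution concerns the sparse stochastic block model (Theorem~\ref{thm:sbm}). With two symmetric communities, recovery is possible exactly above the Kesten--Stigum threshold \cite{mns1,massoulie,mns2}. We give a dissimilarity for which the stability matrix of \cite{ct} becomes, up to a tuning margin, the Bethe Hessian of Saade et al.\ \cite{skz}. In the assortative case and for a small margin, fuzzy bisection then collapses when recovery is impossible and has a unique, informative optimum otherwise. Our third contribution, under the same assumptions, is that adversarial edge edits move every local minimiser by a bounded squared distance per edit. With more communities and an assortative eigenvalue above the threshold, we show that every local minimiser is still informative.

Other algorithms are known to reach this threshold. They include the non-backtracking method \cite{blm} and the Bethe Hessian itself, which was analysed by Stephan and Zhu \cite{sz} and, for all mean degrees, by Dong and McKenzie \cite{dm1,dm2}. Robust recovery was obtained by convex programming \cite{ddns} and by spectral trimming \cite{mrw}, and recently with optimal accuracy \cite{hhmrs}. What is new here is a description of the entire landscape of a non-convex objective. The closest results of that kind that we know require large degrees \cite{bbv,mmmo}, or treat a dense Gaussian model and are global only for a strong signal \cite{cfm}.

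Section~\ref{sec:frb} sets up the objective and the algorithm. Section~\ref{sec:global} counts the stationary points and derives the rule for $m$. Section~\ref{sec:sbm} treats sparse networks, and Section~\ref{sec:conc} concludes.

\section{Fuzzy Relational Bisection}\label{sec:frb}

Let $\bK$ be a positive semi-definite Gram matrix on $n\ge3$ objects and let $R_{jk}=K_{jj}+K_{kk}-2K_{jk}$. For two clusters and $m>1$, the KFRC objective is
\[
J=\sum_{i=1}^2\frac{\sum_{j,k}u_{ij}^mu_{ik}^mR_{jk}}{2\sum_ju_{ij}^m}.
\]
We write $u_{1j}=(1+s_j)/2$ and $u_{2j}=(1-s_j)/2$. Following Klawonn and H\"oppner \cite{kh}, we require both clusters to have the same total membership, so that $s$ ranges over
\[
\cS=[-1,1]^n\cap X,\qquad X=\{h\in\mathbb R^n:\one^\top h=0\}.
\]
We call the minimisation of $J$ over $\cS$ \emph{fuzzy bisection}. The uniform solution is $s=0$, and $s\mapsto-s$ exchanges the labels. Interiors and null sets are taken relative to $X$.

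\subsection{The alternating algorithm}

Let $\phi_1,\dots,\phi_n$ be the centred feature vectors and let $|\cdot|$ be the norm of the feature space. Put
\[
\bar K_{jk}=\langle\phi_j,\phi_k\rangle,\qquad D_j=|\phi_j|^2,\qquad \bD=\diag(D_j),\qquad \bar D=\frac1n\sum_jD_j.
\]
The weights of the two clusters, their centres and the squared distances to these are
\[
S_\pm=\sum_j(1\pm s_j)^m,\qquad v_\pm=\frac1{S_\pm}\sum_j(1\pm s_j)^m\phi_j,\qquad \rho_j^\pm(s)=|\phi_j-v_\pm|^2.
\]
With $\varepsilon=m-1$, define
\[
\cE(z;s)=\frac1{2m\varepsilon}\Big\{\sum_\pm\sum_j(1\pm z_j)^m\rho_j^\pm(s)-2n\bar D\Big\},\qquad E(s)=\cE(s;s).
\]
Then $E(s)=2^m\{J(s)-J(0)\}/(2m\varepsilon)$, so we may work with $E$. A weighted mean minimises the weighted sum of squared distances. Hence $E(z)\le\cE(z;s)$ and $\nabla E(s)=\nabla_z\cE(s;s)$.

One step of size-constrained kernel FCM updates the centres and then the memberships. It is the map
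\[
T(s)=\operatorname*{arg\,min}_{z\in\cS}\cE(z;s).
\]
A point $s\in\cS$ is \emph{stationary} if $\nabla E(s)^\top(z-s)\ge0$ for all $z\in\cS$. Under our assumptions all $\rho_j^\pm$ will be positive, so $\cE(\cdot\,;s)$ is strictly convex. Thus $T$ is well defined and continuous, and its fixed points are exactly the stationary points.

\subsection{The spectrum at the uniform solution}

Assume that all $D_j>0$, and equip $\mathbb R^n$ with the norm $\|h\|^2=\sum_jD_jh_j^2$. Orthogonality, angles and eigenvalues of quadratic forms on $X$ refer to this norm. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the form $h^\top\bar\bK h/n$ on $X$. They are the eigenvalues of the matrix $\mathbf F=\bD^{-1/2}\bar\bK\bD^{-1/2}/n$ of \cite{ct}, compressed to the hyperplane of the size constraint. When the $D_j$ are equal, they are simply the leading eigenvalues of $\mathbf F$. Set
\[
\kappa=\frac{2m}{m-1},\qquad \bN=\frac\kappa n\bar\bK,\qquad \bM=\bD-\bN.
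\]
The matrix $\bM$ is the Hessian of $E$ at $0$, and it is a multiple of the stability matrix in \cite{ct}. Its eigenvalues on $X$ are $1-\kappa\lambda_i$.

\section{Global stability analysis}\label{sec:global}

Throughout this section we fix $\gamma\in(0,1)$ and assume that
\begin{equation}\label{eq:A}
D_j\ge\gamma\bar D>0\quad\text{for all }j,\qquad \kappa\lambda_1\le1/\gamma.
\end{equation}
The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\gamma$ and may change from line to line. We take $\varepsilon$ sufficiently small in terms of $\gamma$, and we rescale the kernel so that $\bar D=1$.

\subsection{Stationary points as approximate eigenvectors}

The non-linearity of the problem is carried by the odd function
\[
f(x)=\frac{(1+x)^\varepsilon-(1-x)^\varepsilon}{2\varepsilon}=\sum_{k\text{ odd}}f_kx^k,\qquad f_k=\frac1{k!}\prod_{i=1}^{k-1}(i-\varepsilon).
\]
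Its coefficients are positive and decreasing, with $f_1=1$, $f_3\ge1/4$ and $f_k\le1/k$. Put $w(x)=f(x)/x-1$, with $w(0)=0$. Comparing coefficients gives
\begin{gather}
x^2/4\le w(x)\le|f(x)|,\qquad f'(x)\ge1+3w(x),\qquad (1-|x|)|f(x)|\le|x|,\label{eq:f1}\\
\{w(x)-w(y)\}(x^2-y^2)\ge(x^2-y^2)^2/4.\label{eq:f2}
\end{gather}
For $s\in\cS$ define
\[
\bW(s)=\diag\{D_jw(s_j)\},\qquad \bL(s)=\bM+\bW(s),\qquad \res(s)=\max_{h\in X,\ \|h\|=1}h^\top\bL(s)s.
\]
Note that $\bL(s)s=\bD f(s)-\bN s$, where $f$ acts on each coordinate.

\begin{lemma}\label{lem:est}
Let $s\in\cS$, $\alpha=\|s\|/\sqrt n\le1$ and $\xi=\alpha\sqrt\varepsilon+\varepsilon$.
\begin{enumerate}
\item[(a)] There is a vector $\hat s$ with $\hat s_j=(1+O(\varepsilon))s_j$ such that, for all $z\in\cS$ and up to a term independent of $j$,
\begin{equation}\label{eq:grad}
\partial_{z_j}\cE(z;s)=(1+O(\xi))D_jf(z_j)-(\bN\hat s)_j.
\end{equation}
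Moreover,
\begin{equation}\label{eq:desc}
E(s)\ge-C\|s\|^2,\qquad E(s)-E(T(s))\ge\tfrac14\|T(s)-s\|^2.
\end{equation}
\item[(b)] The point $z=T(s)$ is interior, and for all $j$,
\begin{equation}\label{eq:upd}
(1+O(\xi))D_jf(z_j)=(\bN\hat s)_j+\nu,\qquad\text{where }|\nu|\le C(\|s\|+\|z\|)/\sqrt n.
\end{equation}
\item[(c)] If $s$ is stationary, then $\max_j|f(s_j)|\le C\alpha/\sqrt\varepsilon$ and $\res(s)\le C\xi\|s\|$. In addition, for $h\in X$,
\begin{equation}\label{eq:hess}
h^\top\nabla^2E(s)h=\sum_j(1+O(\xi))D_jf'(s_j)h_j^2-h^\top\bN h+O(\xi)\|h\|^2.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Subtracting the mean from $h\in\mathbb R^n$ leaves $\sum_jh_j\phi_j$ unchanged and multiplies $\|h\|$ by at most $1+\gamma^{-1/2}$. Since $\lambda_1\le\varepsilon/\gamma$, it follows that for all $h,h'\in\mathbb R^n$,
\begin{equation}\label{eq:op}
\Big|\sum_jh_j\phi_j\Big|\le C\sqrt{n\varepsilon}\,\|h\|,\qquad |h^\top\bN h'|\le C\|h\|\|h'\|.
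\end{equation}

(a) The size constraint gives $n\le S_\pm\le2^\varepsilon n$. By convexity, $\{(1+x)^m-1\}/x$ lies in $[1,2^m-1]$ for $0<|x|\le1$. As $\sum_j\phi_j=0$, we obtain
\[
v_\pm=\pm\frac1n\sum_j(1+O(\varepsilon))s_j\phi_j,\qquad v_+-v_-=\frac{2m}n\sum_j\hat s_j\phi_j,
\]
with $\hat s$ as stated. Hence $|v_\pm|\le C\alpha\sqrt\varepsilon$ by \eqref{eq:op}, and therefore
\begin{equation}\label{eq:rho}
\rho_j^\pm=(1+O(\xi))D_j,\qquad |(\bN\hat s)_j|=\frac{|\langle\phi_j,v_+-v_-\rangle|}\varepsilon\le\frac{C\alpha D_j}{\sqrt\varepsilon}.
\end{equation}
Now
\[
2\varepsilon\,\partial_{z_j}\cE=\{(1+z_j)^\varepsilon-1\}\rho_j^++\{1-(1-z_j)^\varepsilon\}\rho_j^-+(\rho_j^+-\rho_j^-).
\]
The two braces have the same sign, so the first two terms add up to $2\varepsilon(1+O(\xi))D_jf(z_j)$. The last term is $-2\varepsilon(\bN\hat s)_j+|v_+|^2-|v_-|^2$. This proves \eqref{eq:grad}.

Since $(1+x)^m+(1-x)^m\ge2$, we have $2m\varepsilon E(s)\ge-\sum_\pm S_\pm|v_\pm|^2\ge-C\varepsilon\|s\|^2$. Also $\partial_{z_j}^2\cE=(1+O(\xi))D_jf'(z_j)\ge D_j/2$. Strong convexity and $E(T(s))\le\cE(T(s);s)$ give the second part of \eqref{eq:desc}.

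(b) Let $p_j$ be the right-hand side of \eqref{eq:grad} at $z=T(s)$. By the Karush--Kuhn--Tucker conditions, there is $\nu$ such that $p_j\ge\nu$ whenever $z_j<1$ and $p_j\le\nu$ whenever $z_j>-1$. Averaging gives
\[
\frac1n\sum_j(1+z_j)p_j\le\nu\le\frac1n\sum_j(1-z_j)p_j.
\]
By \eqref{eq:f1}, $(1-x)f(x)\le|x|$ and $(1+x)f(x)\ge-|x|$. Together with $\sum_jD_j|z_j|\le\sqrt n\|z\|$ and \eqref{eq:op}, this yields the bound on $\nu$.

We use $p_j\le\nu$ when $z_j\ge0$ and $p_j\ge\nu$ when $z_j\le0$. With \eqref{eq:rho}, this shows that $|f(z_j)|\le C/\sqrt\varepsilon$. As $f(1)\ge1/(2\varepsilon)$, the point $z$ is interior, and so $p_j=\nu$ for all $j$.

(c) Take $z=s$ in \eqref{eq:upd}. The bound on $f(s_j)$ follows from \eqref{eq:rho}, and \eqref{eq:op} gives $\|f(s)\|\le C\|s\|$. Multiplying \eqref{eq:upd} by $h\in X$ removes $\nu$ and leaves
\[
|h^\top\{\bD f(s)-\bN s\}|\le C\xi\|h\|\|f(s)\|+C\varepsilon\|h\|\|s\|\le C\xi\|h\|\|s\|.
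\]
Direct differentiation gives
\[
h^\top\nabla^2E(s)h=\frac12\sum_\pm\sum_j(1\pm s_j)^{\varepsilon-1}\rho_j^\pm h_j^2-\sum_\pm\frac m{\varepsilon S_\pm}\Big|\sum_j(1\pm s_j)^\varepsilon h_j(\phi_j-v_\pm)\Big|^2.
\]
By \eqref{eq:rho}, the first part is the sum in \eqref{eq:hess}. In the second part, $|(1\pm s_j)^\varepsilon-1|\le2\varepsilon|f(s_j)|\le C\xi$. Since $\sum_jh_j=0$ and $|v_\pm|\sum_j|h_j|\le C\sqrt{n\varepsilon}\|h\|$, the vector inside the norm differs from $\sum_jh_j\phi_j$ by at most $C\xi\sqrt{n\varepsilon}\|h\|$. By \eqref{eq:op}, the second part is $-h^\top\bN h+O(\xi)\|h\|^2$.
\end{proof}

A stationary point $s$ is thus almost a null vector of $\bL(s)\succeq\bM$. If $\bM$ has at most one unstable direction, then $s$ must be close to the lowest eigenvector of $\bL(s)$. The next lemma makes this precise.

\begin{lemma}\label{lem:ground}
Suppose that $\kappa\lambda_2\le1-\gamma$. Let $s\in\cS\setminus\{0\}$ satisfy $\res(s)\le\theta\|s\|$, where $\theta\le\gamma/4$. For $h\in X$, let $h_\perp$ be its component orthogonal to $s$. Then
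\[
h_\perp^\top\bL(s)h_\perp\ge\tfrac\gamma2\|h_\perp\|^2,\qquad h^\top\bL(s)h\ge h_\perp^\top\bL(s)h_\perp-2\theta\|h\|^2.
\]
\end{lemma}

\begin{proof}
For the first claim let $h_\perp\ne0$. The second smallest eigenvalue of $\bL(s)$ on $X$ is at least $\gamma$. Hence so is the larger eigenvalue of its restriction to the plane spanned by $s$ and $h_\perp$. In the basis $s/\|s\|,\,h_\perp/\|h_\perp\|$, the entries of the first row have modulus at most $\theta$. By Gershgorin's theorem, the remaining diagonal entry is at least $\gamma-\theta$.

For the second claim, the difference of the two forms is $(h+h_\perp)^\top\bL(s)(h-h_\perp)$, and $h-h_\perp$ is a multiple of $s$.
\end{proof}

\subsection{The number of stationary points}

\begin{theorem}\label{thm:count}
For every $\gamma\in(0,1)$ there is $\varepsilon_0>0$ such that the following holds for every $n\ge3$, every kernel matrix and every $m\in(1,1+\varepsilon_0]$ satisfying \eqref{eq:A}.
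\begin{enumerate}
\item[(i)] If $\kappa\lambda_1\le1-\gamma$, then the uniform solution is the only stationary point of fuzzy bisection. The iterates of $T$ converge to it from every start.
\item[(ii)] If $\kappa\lambda_1\ge1+\gamma$ and $\kappa\lambda_2\le1-\gamma$, then there are exactly three stationary points: the uniform solution, which is a saddle, and two global minimisers $\pm s^*$. The iterates converge to $s^*$ or $-s^*$ from every start with $J(s)<J(0)$. If $\bar\bK$ has rank $n-1$, they do so from almost every start.
\item[(iii)] If $\kappa\lambda_2>1$, then there are at least five stationary points.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:desc}, the steps of an orbit of $T$ tend to zero, and all its limit points are fixed. Hence every orbit converges if there are finitely many stationary points.

(i) A stationary point satisfies $\gamma\|s\|^2\le s^\top\bL(s)s\le C\xi\|s\|^2$ by Lemma~\ref{lem:est}(c). Since $\xi\le2\sqrt\varepsilon$, this forces $s=0$.

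(ii) We first show that the Hessian is positive definite at every stationary point $s\ne0$. Write $\bL=\bL(s)$, $\bW=\bW(s)$ and
\[
\beta=s^\top\bW s/\|s\|^2.
\]
Since $\bW=\bL-\bM$, we have $\beta\le C$. We need two lower bounds. By \eqref{eq:f1} and the Cauchy--Schwarz inequality,
\[
s^\top\bW s\ge\tfrac14\sum_jD_js_j^4\ge\frac{\|s\|^4}{4n},\qquad\text{so}\qquad\beta\ge\frac{\alpha^2}4.
\]
Next, $\bM$ has no eigenvalue in $(-\gamma,\gamma)$, so some unit vector $h\in X$ has $|h^\top\bM s|\ge\gamma\|s\|$. As $\res(s)\le C\xi\|s\|$, we get $|h^\top\bW s|\ge\gamma\|s\|/2$. On the other hand, by \eqref{eq:f1} and Lemma~\ref{lem:est}(c),
\[
(h^\top\bW s)^2\le(h^\top\bW h)(s^\top\bW s)\le\frac{C\alpha}{\sqrt\varepsilon}\,\beta\|s\|^2,\qquad\text{so}\qquad\beta\ge\frac{c\sqrt\varepsilon}\alpha.
\]
Weighted geometric means of the two bounds give $\beta\ge c\alpha\varepsilon^{1/6}$ and $\beta\ge c\varepsilon^{1/3}$. Therefore
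\begin{equation}\label{eq:beta}
\xi\le C\varepsilon^{1/3}\beta.
\end{equation}

Now let $h\in X$ be arbitrary and put $h_\parallel=h-h_\perp$. By \eqref{eq:hess}, the inequality $f'\ge1+3w$ and Lemma~\ref{lem:ground},
\[
h^\top\nabla^2E(s)h\ge h^\top(\bL+\bW)h-C\xi\|h\|^2\ge h_\perp^\top\bL h_\perp+h^\top\bW h-C\xi\|h\|^2.
\]
By Lemma~\ref{lem:ground} again, both $\|h_\perp\|^2$ and $h_\perp^\top\bW h_\perp=h_\perp^\top(\bL-\bM)h_\perp$ are at most $Ch_\perp^\top\bL h_\perp$. Furthermore,
\[
\beta\|h_\parallel\|^2=h_\parallel^\top\bW h_\parallel\le2h^\top\bW h+2h_\perp^\top\bW h_\perp.
\]
Hence $\beta\|h\|^2\le C(h_\perp^\top\bL h_\perp+h^\top\bW h)$. It follows that $h^\top\nabla^2E(s)h\ge(c\beta-C\xi)\|h\|^2$, and the coefficient is positive by \eqref{eq:beta}.

We can now count. By the implicit function theorem, $T$ is analytic on the interior of $\cS$. Differentiating its optimality condition at a fixed point gives, on $X$,
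\begin{equation}\label{eq:DT}
\nabla_z^2\cE(s;s)\,\{\bI-T'(s)\}=\nabla^2E(s),
\end{equation}
and the first factor is positive definite. All fixed points are therefore non-degenerate, and there are finitely many. The sign of $\det\{\bI-T'(s)\}$ is $+1$ at each $s\ne0$. It is $-1$ at $0$, because $\bM$ has exactly one negative eigenvalue on $X$.

By Lemma~\ref{lem:est}(b), $s-\theta T(s)$ does not vanish on the boundary of $\cS$ for $0\le\theta\le1$. The Brouwer degree of $s-T(s)$, which is the sum of these signs, is thus $1$. So there are exactly two non-zero stationary points. Since $E$ is even and takes negative values, they are the global minimisers $\pm s^*$. An orbit that starts with $E<0$ cannot tend to $0$, so it tends to one of them.

Suppose that $\bar\bK$ has rank $n-1$. By \eqref{eq:DT}, $T'(0)$ has the eigenvalues $\kappa\lambda_i>0$, of which one exceeds $1$ and the others are below $1$. By the stable manifold theorem, every orbit that tends to $0$ eventually lies on a fixed hypersurface. The Jacobian determinant of $T$ is analytic and non-zero at $0$, so it vanishes only on a null set. Preimages of null sets under $T$ are therefore null, and so is the set of starts attracted to $0$.

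(iii) If there are fewer than five stationary points, they are $0$ and two global minimisers $\pm s^*$. For small $\zeta>0$, the set $\{E<E(s^*)+\zeta\}$ consists of two small neighbourhoods of $\pm s^*$. By \eqref{eq:desc} and continuity, $T$ maps each into itself. The basins of $s^*$ and $-s^*$ are thus open. They are disjoint, they are exchanged by $s\mapsto-s$, and they cover $\{E<0\}$. But $\bM$ is negative definite on a plane in $X$, so $\{E<0\}$ contains a circle centred at $0$. This contradicts the connectedness of the circle.
\end{proof}

\subsection{A rule for choosing the fuzzifier}

Up to the margins, case (ii) is the window $1/(1-2\lambda_2)<m<1/(1-2\lambda_1)$. Its upper end corresponds to the bound of \cite{yu,ct}, and part (iii) shows that its lower end cannot be moved either. The midpoint of the window on the scale of $1/m$ gives a simple rule.

\begin{corollary}\label{cor:rule}
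For every $\gamma\in(0,1)$ there is $\lambda_*>0$ with the following property. Suppose that $\min_jD_j\ge\gamma\bar D>0$, $\lambda_1\le\lambda_*$ and $\lambda_2\le(1-\gamma)\lambda_1$. Then the conclusions of Theorem~\ref{thm:count}(ii) hold for
\[
m=\frac1{1-\lambda_1-\lambda_2}.
\]
\end{corollary}

\begin{proof}
Here $\kappa=2/(\lambda_1+\lambda_2)$, so $\kappa\lambda_1\le2$ and $\kappa\lambda_1-1=1-\kappa\lambda_2\ge\gamma/2$. Apply the theorem with $\gamma/2$ in place of $\gamma$.
\end{proof}

Uniqueness also has an approximate form, which we use to handle perturbed data.

\begin{proposition}\label{prop:stab}
Suppose that $\kappa\lambda_2\le1-\gamma$. Let $s,z\in\cS$ have norms at least $a\sqrt n$, where $a>0$, and put $b=\min(\gamma/2,a^2)$. If $\res(s)$ and $\res(z)$ are at most $r$, where $r\le ab\sqrt n/8$, then $\min_\pm\|s\mp z\|\le8r/b$.
\end{proposition}

\begin{proof}
Change the sign of $z$ if necessary, so that the angle $\vartheta$ between $s$ and $z$ is at most $\pi/2$. For $h=s-z$ we have the identity
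\[
2h^\top\{\bL(s)s-\bL(z)z\}=h^\top\{\bL(s)+\bL(z)\}h+\sum_jD_j\{w(s_j)-w(z_j)\}(s_j^2-z_j^2).
\]
The left-hand side is at most $4r\|h\|$. By Lemma~\ref{lem:ground} with $\theta=b/8$, the first term on the right is at least
\[
\tfrac\gamma2(\|s\|^2+\|z\|^2)\sin^2\vartheta-\tfrac b2\|h\|^2\ge\gamma\|s\|\|z\|(1-\cos\vartheta)-\tfrac b2\|h\|^2.
\]
By \eqref{eq:f2} and the Cauchy--Schwarz inequality, the second is at least
\[
(\|s\|^2-\|z\|^2)^2/(4n)\ge a^2(\|s\|-\|z\|)^2.
\]
Since $\|h\|^2=(\|s\|-\|z\|)^2+2\|s\|\|z\|(1-\cos\vartheta)$, we conclude that $4r\|h\|\ge b\|h\|^2/2$.
\end{proof}

\section{Application to sparse networks}\label{sec:sbm}

We now ask whether the optimum reflects real structure. Fix a probability vector $\pi$ on $q\ge2$ communities and a symmetric $q\times q$ matrix $\mathbf P$, both with positive entries. In the stochastic block model, the vertices receive independent labels $\sigma_j\sim\pi$. Each pair $jk$ is then joined independently with probability $P_{\sigma_j\sigma_k}/n$.

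We assume that all rows of $\mathbf Q=(P_{ab}\pi_b)$ have the same sum $d>1$, which is the mean degree. Let $d=\mu_1>\mu_2\ge\dots\ge\mu_q$ be the eigenvalues of $\mathbf Q$. Let $\psi_1=1,\psi_2,\dots,\psi_q$ be right eigenvectors that are orthonormal in $L^2(\pi)$, and write $\psi_a$ also for the vector $(\psi_a(\sigma_j))_{j\le n}$. The quality of $s\in\cS$ is measured by its overlap
\[
\ov(s)=\sum_{a\ge2}\Big(\frac{\psi_a^\top s}n\Big)^2=\sum_{b=1}^q\frac1{\pi_b}\Big(\frac1n\sum_{j:\sigma_j=b}s_j\Big)^2.
\]
It is bounded away from zero precisely when the average memberships of the communities stay apart. The Kesten--Stigum threshold for assortative structure is $\mu_2=\sqrt d$. For two symmetric communities with $0\le\mu_2\le\sqrt d$, the overlap of every estimator tends to zero \cite{mns1}.

\subsection{Choice of dissimilarity and fuzzifier}

For a graph with adjacency matrix $\bA$, put $g_j=\deg(j)+d-1$ and $\bG=\diag(g_j)$. Given a margin $\eta\in(0,1]$, we use
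\begin{equation}\label{eq:tune}
\bK=\bA+\bG,\qquad m=\frac n{n-2(1+\tau)},\qquad \tau=\frac1{\sqrt d}+\eta.
\end{equation}
This kernel is positive definite by diagonal dominance. For $j\ne k$,
\[
R_{jk}=\deg(j)+\deg(k)-2A_{jk}+2(d-1).
\]
That is, $R_{jk}$ counts the edges that meet exactly one of $j$ and $k$, and adds a constant spread of the kind used in \cite{nerf}. As we verify below, $\bM$ is essentially proportional to $\tau\bG-\bA$ on $X$. At $\eta=0$ this is a multiple of the Bethe Hessian $\bG-\sqrt d\,\bA$ of \cite{skz}.

The spectral facts that we need are close to those in \cite{mrw,sz,dm1,dm2}, and we claim no novelty for them. In \ref{app} we derive them from \cite{blm} in the exact form required.

\begin{proposition}\label{prop:spec}
The constants below depend only on the model.
\begin{enumerate}
\item[(i)] For each fixed $\zeta>0$, with high probability all $h\in X$ satisfy
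\[
h^\top\bA h\le(d^{-1/2}+\zeta)\,h^\top\bG h+\frac Cn\sum_{a\ge2:\ \mu_a>\sqrt d}(\psi_a^\top h)^2.
\]
\item[(ii)] If $\mu_2>\sqrt d$, there are $\eta_0\in(0,1]$ and $c>0$ such that, with high probability, some $y\in\cS$ satisfies
\[
y^\top\bA y\ge(d^{-1/2}+\eta_0)\,y^\top\bG y+cn.
\]
\end{enumerate}
\end{proposition}

\subsection{Collapse, recovery and robustness}

An \emph{edit} is the insertion or deletion of one edge. Edits may depend on the graph and on the labels. An edited graph is clustered with \eqref{eq:tune}, using its own adjacency matrix and degrees.

\begin{theorem}\label{thm:sbm}
Consider fuzzy bisection of the block model with the tuning \eqref{eq:tune} and a fixed $\eta\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\mu_2\le\sqrt d$, then with high probability the uniform solution is the only stationary point.
\end{enumerate}
Now let $\mu_2>\sqrt d$ and $\eta\le\eta_0$. There are $c,C,\delta>0$, depending on the model and on $\eta$, such that the following hold with high probability.
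\begin{enumerate}
\item[(b)] After any $t\le\delta n$ edits, every local minimiser $\tilde s$ satisfies $\ov(\tilde s)\ge c$ and $\max_j|\tilde s_j|\le1-c$.
\item[(c)] Suppose also that $q=2$ or $\mu_3\le\sqrt d$. Then the unedited problem has exactly three stationary points, namely $0$ and the global minimisers $\pm s^*$. The iterates of $T$ converge to $s^*$ or $-s^*$ from almost every start. After any $t\le\delta n$ edits, every local minimiser $\tilde s$ satisfies
\[
\min_\pm\sum_j(\tilde s_j\mp s_j^*)^2\le Ct.
\]
\item[(d)] Under the assumptions of (c), fix $\zeta>0$. Start the iteration on the unedited graph from an eigenvector for $\lambda_1$, scaled to have maximum norm $n^{-1/4}$. Then all but $O(\log n)$ of the iterates lie within distance $\zeta\sqrt n$ of $\{\pm s^*\}$. The implied constant also depends on $\zeta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with estimates that hold for every graph with at most $2dn$ edges. With high probability, these cover the sample and all its edited versions when $\delta\le1$.

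We have $g_j\ge d-1$, $(\bK\one)_j\le2g_j$ and $\sum_jg_j\le Cn$. Centring the kernel therefore gives
\[
D_j=(1+O(1/n))g_j,\qquad\sum_k|\bar K_{jk}|\le Cg_j.
\]
Since $\kappa=n/(1+\tau)$, we have $\bN=\bar\bK/(1+\tau)$, and for $h\in X$,
\begin{equation}\label{eq:bethe}
h^\top\bM h=\frac{h^\top(\tau\bG-\bA)h}{1+\tau}+O(1/n)\|h\|^2.
\end{equation}
Thus \eqref{eq:A} holds for a constant $\gamma$, while $\varepsilon=O(1/n)$ and $\xi=O(n^{-1/2})$. As $\bar D$ lies between two positive constants, the normalisation in Section~\ref{sec:global} affects only constants.

Now $|(\bN\hat s)_j|\le Cg_j$, so \eqref{eq:upd} gives $|f(z_j)|\le C$ whenever $z=T(s)$. The function $f$ is increasing and tends to $\operatorname{artanh}$ as $\varepsilon\to0$. Hence, for large $n$,
\begin{equation}\label{eq:bdd}
|z_j|\le1-c,\qquad w(z_j)\le f'(z_j)-1\le Cz_j^2.
\end{equation}
For $s\in\cS$, the vectors $\bar\bK s$ and $\bK s$ differ by a bounded multiple of $\one$. At a stationary point, \eqref{eq:upd} therefore becomes
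\begin{equation}\label{eq:point}
g_jf(s_j)-\frac{(\bK s)_j}{1+\tau}=\nu'+O(g_j/\sqrt n),\qquad|\nu'|\le C.
\end{equation}
From now on we work on the events of Proposition~\ref{prop:spec}, taking $\zeta=\eta/2$ in its part (i).

(a) By \eqref{eq:bethe} and Proposition~\ref{prop:spec}(i), $\kappa\lambda_1\le1-c\eta$. Apply Theorem~\ref{thm:count}(i).

(b) Tildes denote quantities of the edited graph, and $\|\cdot\|$ is the norm of the unedited one. For $h\in\cS$, the edits change $h^\top\bA h$ and $h^\top\bG h$ by at most $2t$ each.

A local minimiser $\tilde s$ is stationary, so it is interior and satisfies \eqref{eq:bdd}. Its Hessian is non-negative in the direction $y$ of Proposition~\ref{prop:spec}(ii). By \eqref{eq:hess}, \eqref{eq:bethe} and \eqref{eq:bdd},
\[
0\le y^\top\tilde\bM y+C\sum_j\tilde g_j\tilde s_j^2+O(\sqrt n)\le-cn+C\|\tilde s\|^2+Ct+O(\sqrt n).
\]
For small $\delta$, this gives
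\begin{equation}\label{eq:amp}
\|\tilde s\|^2\ge cn.
\end{equation}
Lemma~\ref{lem:est}(c) also gives $\tilde s^\top\tilde\bM\tilde s\le\tilde s^\top\tilde\bL(\tilde s)\tilde s\le C\sqrt n$. Combining this with Proposition~\ref{prop:spec}(i), we obtain
\[
\frac\eta2\,\tilde s^\top\bG\tilde s-Cn\ov(\tilde s)\le\tilde s^\top(\tau\bG-\bA)\tilde s\le Ct+C\sqrt n.
\]
By \eqref{eq:amp}, $\ov(\tilde s)\ge c$ once $\delta$ is small enough.

(c) By Proposition~\ref{prop:spec}(i), $h^\top\bM h\ge c\|h\|^2$ on the hyperplane $\psi_2^\top h=0$ of $X$. By part (ii) of that proposition, $y^\top\bM y\le-cn\le-c'\|y\|^2$. So Theorem~\ref{thm:count}(ii) applies with a constant $\gamma$. Since $\bK$ is positive definite, $\bar\bK$ has rank $n-1$. This proves the claims about the unedited graph, including the case $t=0$.

Let $t\ge1$, and let $t_j$ be the number of edits at vertex $j$. Take $\nu'$ from \eqref{eq:point} for the edited graph, and put
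\[
e_j=g_jf(\tilde s_j)-\frac{(\bK\tilde s)_j}{1+\tau}-\nu'.
\]
Each term is $O(g_j)$, so $|e_j|\le Cg_j$. Comparison with \eqref{eq:point} for the edited graph gives $|e_j|\le C(t_j+g_j/\sqrt n)$ as well. Together, the two bounds imply
\[
e_j^2/g_j\le C(t_j+g_j/n).
\]
The vector $\bL(\tilde s)\tilde s$, formed with the unedited graph, differs from $e$ by a multiple of $\one$ and by entries of size $O(g_j/n)$. Hence $\res(\tilde s)^2\le C(t+1)$ for the unedited problem. Also $\res(s^*)\le C$, and \eqref{eq:amp} holds for both $\tilde s$ and $s^*$. For small $\delta$, Proposition~\ref{prop:stab} gives $\min_\pm\|\tilde s\mp s^*\|^2\le Ct$. The claim follows because $D_j\ge c$.

(d) Let $s^0$ be the start. Integrating \eqref{eq:grad} along the segment from $0$ to $s^0$ gives
\[
E(s^0)=\tfrac12\{1-\kappa\lambda_1+o(1)\}\|s^0\|^2\le-cn^{-1/2}.
\]
So $E$ is negative along the orbit. Consider one step $z=T(s)$. By \eqref{eq:upd}, \eqref{eq:op} and \eqref{eq:bdd},
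\[
\res(z)\le C\|z-s\|+Cn^{-1/2}\|z\|.
\]
Let $\theta>0$ be a small constant, and suppose first that $\|z-s\|\le\theta\|z\|$. Lemma~\ref{lem:ground} and \eqref{eq:bdd} give
\[
-C\theta n\le y^\top\bL(z)y\le-cn+C\|z\|^2,
\]
so $\|z\|^2\ge cn$. By Proposition~\ref{prop:stab}, $z$ is within $C\theta\sqrt n$ of $\{\pm s^*\}$. We choose $\theta$ so that $C\theta\le\zeta$.

If instead $\|z-s\|>\theta\|z\|$, then \eqref{eq:desc} gives
\[
|E(z)|\ge|E(s)|+c\theta^2|E(z)|\ge(1+c\theta^2)|E(s)|.
\]
Since $|E|$ never decreases and is at most $Cn$, this can happen only $O(\log n)$ times.
\end{proof}

Although $m=1+O(1/n)$ in \eqref{eq:tune}, part (b) shows that the resulting partition is far from both the uniform and the crisp ones.

The size constraint cannot be dropped from part (a). Placing vertex $j$ alone in a cluster gives $J\le n\bar D-D_j$, whereas the uniform solution has $J=2^{-\varepsilon}n\bar D=n\bar D-O(1)$. The maximum degree tends to infinity, so without the constraint a singleton beats the uniform solution even in a graph with no communities.

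\section{Conclusion}\label{sec:conc}

We have shown that, under \eqref{eq:A} and for $m$ near one, two eigenvalues at the uniform solution govern fuzzy bisection globally. Between the two critical fuzzifiers, and away from both, there is one optimal partition and no other local minimiser. This gives a theoretical reason to seek a large eigengap when selecting bandwidths for two clusters. For two symmetric assortative communities in a sparse network, the onset of collapse can be placed arbitrarily close to the point at which clustering becomes impossible. Above that point, the optimum is informative and stable under adversarial edits.

The results have several limitations. They concern two clusters of equal size and the power fuzzifier, and they do not reach values such as $m=2$. We have not estimated the constants or tested the rule numerically. The overlap in Theorem~\ref{thm:sbm} is positive, but we do not claim that it is the best possible. With three or more clusters, or with unequal sizes, the objective acquires a cubic term at its trivial solution, and a count of its stationary points would need a different argument.

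\appendix
\section{Proof of Proposition~\ref{prop:spec}}\label{app}

Norms and eigenvalues in this appendix are Euclidean. Let $\bDe$ be the degree matrix, let $r_0=\sqrt d$, and put $\bB(r)=r^2\bI-r\bA+\bDe-\bI$. Then
\begin{equation}\label{eq:shift}
\frac{\bG}{r_0}-\bA=\frac{\bB(r_0)}{r_0}=\frac{\bB(r)}r+(r-r_0)\Big\{\frac{\bDe-\bI}{rr_0}-\bI\Big\}.
\end{equation}
Let $\mathcal I=\{a:\mu_a>r_0\}$, which contains $1$. Fix $r$ with $r_0<r<\min_{a\in\mathcal I}\mu_a$.

\medskip\noindent\textbf{Negative eigenvalues.}
We use Theorem 4 of \cite{blm}. It states that, with high probability, the non-backtracking matrix has one eigenvalue $\mu_a+o(1)$ for each $a$ with $\mu_a^2>d$, and that all its other eigenvalues have modulus at most $r_0+o(1)$. By the Ihara--Bass formula \cite{bass}, its characteristic polynomial is $\det\bB(x)$ times an integer power of $x^2-1$. Hence $\det\bB$ has at most $|\mathcal I|$ zeros in $(r,\infty)$, counted with multiplicity.

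The matrix $\bB(x)$ is positive definite for large $x$, and a kernel of dimension $k$ produces a zero of order at least $k$. By continuity of eigenvalues, $\bB(r)$ has at most $|\mathcal I|$ negative eigenvalues. This argument also appears in \cite{mrw,sz}.

\medskip\noindent\textbf{Test vectors.}
Let $\bA_\ell$ count non-backtracking walks of length $\ell$. Thus $\bA_0=\bI$, $\bA_1=\bA$, $\bA_2=\bA^2-\bDe$, and $\bA_{\ell+1}=\bA\bA_\ell-(\bDe-\bI)\bA_{\ell-1}$ for $\ell\ge2$. For $(\mu,\psi)=(\mu_a,\psi_a)$ with $a\in\mathcal I$, put
\[
y^L=\psi+\sum_{\ell=1}^Lr^{-\ell}(\bA_\ell-\mu\bA_{\ell-1})\psi.
\]
For $L\ge2$, the recurrence gives
\begin{equation}\label{eq:By}
\bB(r)y^L=-\Lambda_a\psi-r^2(y^{L+1}-y^L)+(\bDe-\bI)(y^L-y^{L-1}),
\end{equation}
where $\Lambda_a=(r^2-1)(\mu_a/r-1)\in(0,d^2]$.

We use the standard local convergence of the model; see, for example, \cite{blm}. Consider a function of the labelled ball of fixed radius around a vertex, bounded by a polynomial in the size of that ball. Its average over the vertices converges in probability to its expectation on a Galton--Watson tree. The root of this tree has a label $\sigma_o\sim\pi$. A vertex with label $b$ has a Poisson$(d)$ number of children, whose labels are drawn independently from $Q_{b\cdot}/d$.

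On the tree, let $Z_\ell$ be the sum of $\psi$ over generation $\ell$. An entry of $y^L$ corresponds to
\[
Y_L=Z_0+\sum_{\ell=1}^Lr^{-\ell}(Z_\ell-\mu Z_{\ell-1}).
\]
This is a martingale with $\mathbb E(Y_\ell-Y_{\ell-1})^2=(d/r^2)^\ell$. It converges in $L^2$ to a limit $Y$ with
\[
\mathbb E(Y\mid\sigma_o)=\psi(\sigma_o),\qquad V:=\mathbb EY^2=(1-d/r^2)^{-1}.
\]
Moreover, $Y_{L+1}=(1-\mu/r)\psi(\sigma_o)+r^{-1}\sum_kY_L^{(k)}$, where the sum runs over the subtrees of the $\Delta_o$ children of the root. The Cauchy--Schwarz inequality applied to this recursion gives
\[
\mathbb E\{(1+\Delta_o)^2(Y_{L+1}-Y_L)^2\}\le C(d/r^2)^L.
\]
So, with high probability, the last two terms of \eqref{eq:By} have norm at most $\omega_L\sqrt n$, where $\omega_L\to0$ as $L\to\infty$.

\medskip\noindent\textbf{Part (i).}
Let $\bY$ and $\boldsymbol\Psi$ have the columns $y^L$ and $\psi_a$, for $a\in\mathcal I$. Write $\bB=\bB(r)$ and $\boldsymbol\Lambda=\diag(\Lambda_a)$. Both $\bY$ and $\boldsymbol\Psi$ have norm $O(\sqrt n)$, with a constant independent of $L$, and $\bY^\top\boldsymbol\Psi/n\to\bI$. By \eqref{eq:By}, $\bY^\top\bB\bY/n$ is arbitrarily close to $-\boldsymbol\Lambda$ for large $L$, and is then negative definite.

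Since $\bB$ has at most $|\mathcal I|$ negative eigenvalues, it is positive semi-definite on $\{h:\bY^\top\bB h=0\}$. Equivalently,
\[
\bB\succeq\bB\bY(\bY^\top\bB\bY)^{-1}\bY^\top\bB.
\]
By \eqref{eq:By}, the right-hand side is arbitrarily close in operator norm to $-\boldsymbol\Psi\boldsymbol\Lambda\boldsymbol\Psi^\top/n$ for large $L$. We also have $\bI\preceq C\bG$, and the last term of \eqref{eq:shift} is at least $-C(r-r_0)\bG$. Choose $r$ close to $r_0$ and then $L$ large. As $\psi_1^\top h=0$ on $X$, part (i) follows.

\medskip\noindent\textbf{Part (ii).}
Take $a=2$. Size-biasing a Poisson variable adds one child to the root. If $Y'$ is the limit variable of that child, then $\mathbb E(YY')=\mu_2/d$, and
\[
\mathbb E(\Delta_oY^2)=d\,\mathbb E(Y+Y'/r)^2=dV+2\mu_2/r+V-1.
\]
Since $d\le rr_0$, it follows that
\[
\mathbb E\Big\{\Big(\frac{\Delta_o-1}{rr_0}-1\Big)Y^2\Big\}\le\frac{2\mu_2}{r^2r_0}\le2.
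\]
Let $n\to\infty$ and then $L\to\infty$. By \eqref{eq:shift} and \eqref{eq:By}, the limit of $(y^L)^\top(\bG/r_0-\bA)y^L/n$ is at most $-\Lambda_2/r+2(r-r_0)$. As $r\downarrow r_0$, $\Lambda_2$ tends to $(d-1)(\mu_2/r_0-1)>0$. We may therefore fix $r$ and $L$ for which the limit in $n$ is negative.

Clip the entries of $y^L$ at a large constant level. By dominated convergence on the tree, the limit remains negative and bounded away from zero. The limiting mean of the entries is arbitrarily close to $\mathbb EY_L=0$. Subtracting the mean and dividing by twice the clipping level thus gives $y\in\cS$ with
\[
y^\top(\bA-\bG/r_0)y\ge2cn
\]
with high probability. Since $y^\top\bG y\le\sum_jg_j\le3dn$ with high probability, part (ii) holds with $\eta_0=\min\{1,c/(3d)\}$.\qed

\end{document}
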